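\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\du}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pJ}{p_{\mathrm J}}
\newcommand{\pB}{p_{\mathrm B}}
\newcommand{\pS}{p_{\mathrm S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal nearly minimax prediction of independent Poisson observables:\\
the logarithmic price of dominating the Jeffreys prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
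\maketitle

\begin{abstract}
We consider the prediction of $d$ independent Poisson observables under the Kullback--Leibler (K--L) loss. Several predictive distributions are known to dominate the one based on the Jeffreys prior, and their risk is known to be below $1.04$ times the minimax lower bound. This guarantee allows an excess risk proportional to $d$. We give a closed-form class of empirical Bayesian predictive distributions that retain domination and have an excess of at most $3\log d+O(1)$. We also show that the factor $1.04$ can be replaced by $1+O(d^{-1}\log d)$, uniformly in the observation and prediction durations. For fixed durations this order is optimal. No dominating predictive distribution is minimax in any dimension, and the smallest possible excess is $(\kappa+o(1))\log d$, where $\kappa>0$ is the value of a variational problem for a single Poisson mean.
\end{abstract}

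\noindent\textbf{\textit{Keywords:}} Predictive distribution; Kullback--Leibler loss; Empirical Bayes; Domination; Minimaxity; Multivariate Poisson

\section{Introduction}

A procedure that is meant to replace a default rule is usually asked for two guarantees. It should never be worse than the default, and its maximum risk should be as small as possible. In the normal location model, the Bayesian predictive distribution based on the Jeffreys prior is minimax, so the first guarantee implies the second \citep{george2006}. In the Poisson model, the risk under the Jeffreys prior is not constant and this implication fails. This paper determines how far the two guarantees can be reconciled when many counts are predicted at once.

Let $x=(x_1,\dots,x_d)\sim\Po(r\lambda)$ and $y=(y_1,\dots,y_d)\sim\Po(s\lambda)$ be independent, that is,
\[
p(x\mid\lambda)=\prod_{i=1}^d e^{-r\lambda_i}\frac{(r\lambda_i)^{x_i}}{x_i!},\qquad
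p(y\mid\lambda)=\prod_{i=1}^d e^{-s\lambda_i}\frac{(s\lambda_i)^{y_i}}{y_i!}.
\]
The durations $r,s>0$ are known and $\lambda\in[0,\infty)^d$ is unknown. The K--L risk of a predictive distribution $q(y\mid x)$ is
\[
R(\lambda,q)=\E\Big(\log\frac{p(y\mid\lambda)}{q(y\mid x)}\;\Big|\;\lambda\Big).
\]
Throughout, $\N=\{0,1,\dots\}$ and
\[
z=x+y,\qquad T=r+s,\qquad \tau=s/T,\qquad L=\log(T/r).
\]
We write $\pJ$ for the Bayesian predictive distribution based on the Jeffreys prior $\prod_i\lambda_i^{-1/2}$.

For $d\ge3$, \citet{komaki2004} found a shrinkage prior whose predictive distribution dominates $\pJ$, and \citet{komaki2006} obtained dominating proper priors in higher dimensions. The work closest to ours is \citet{li2023}. It proves that $dL/2$ is a lower bound for the minimax risk and that the risk of $\pJ$ is less than $0.52dL$. It then constructs empirical Bayesian predictive distributions that dominate $\pJ$. These are called nearly minimax because their risk is less than $1.04$ times the lower bound. \citet{likomaki2022} obtained domination for a wide class of superharmonic priors and for unequal durations, again with the factor $1.04$. To our knowledge, no smaller factor has been established for a predictive distribution that dominates $\pJ$.

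The factor $1.04$ is inherited from $\pJ$ and makes no use of the risk that shrinkage saves. We spend part of this saving on a small, data-dependent mixture weight for a second predictive distribution whose maximum risk is low. Under a logarithmic loss, a weight that is polynomially small in $d$ costs only $O(\log d)$. A matching lower bound shows that a cost of this order is unavoidable.

In Section 2, we show that the excess over $dL/2$ is linear in $d$ for the predictive distributions of \citet{li2023} and for the shrinkage prior of \citet{komaki2004}. In Section 3, we construct dominating empirical Bayesian predictive distributions with a logarithmic excess. In Section 4, we give a bound that is uniform in $r$ and $s$ and determine the smallest possible excess, including its leading constant. Section 5 is a discussion. The proofs are in Section 6, and the lemmas used there are proved in the Appendix.

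\section{Maximum risk under the Jeffreys prior and its known improvements}

We recall three facts from \citet{li2023}. First, the Bayesian predictive distribution under independent gamma priors $\Gamma(1/2,\alpha)$, with shape $1/2$ and rate $\alpha$, is
\begin{equation}\label{eq:palpha}
\hat p_\alpha(y\mid x)=\Big(\frac{r+\alpha}{T+\alpha}\Big)^{\sum_ix_i+d/2}\Big(\frac{s}{T+\alpha}\Big)^{\sum_iy_i}\prod_{i=1}^d\frac{\Gamma(x_i+y_i+1/2)}{\Gamma(x_i+1/2)\,y_i!},
\end{equation}
and $\pJ=\hat p_0$. Second, write $\Pi_\theta g=\E(g(n)\mid n\sim\Po(\theta))$ and define
\[
f(\theta)=\theta\,\E\Big(\log\frac{n+1/2}{\theta}\;\Big|\;n\sim\Po(\theta)\Big),\qquad
\xi(\theta)=-\int_r^Tf(t\theta)\frac{\du t}{t},
\]
with $f(0)=0$. Then
\begin{equation}\label{eq:RJ}
R(\lambda,\pJ)=\frac{dL}{2}+S(\lambda),\qquad S(\lambda)=\sum_{i=1}^d\xi(\lambda_i).
\end{equation}
Third, let $G(\lambda,q)=R(\lambda,\pJ)-R(\lambda,q)$ denote the risk reduction of $q$. For $X=\sum_ix_i$ and $\hat\alpha=rb/(X+1)$ with $b>0$,
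\begin{equation}\label{eq:Li}
G(\lambda,\hat p_{\hat\alpha})=\E\Big(-\Big(X+\frac d2\Big)\log\Big(1-\frac{\tau b}{X+1+b}\Big)-\frac srX\log\Big(1+\frac{(1-\tau)b}{X}\Big)\Big),
\end{equation}
where the last term is zero if $X=0$. By Lemma 2 of that paper, the integrand is positive for every $X\ge0$ when $d/2$ is replaced by $b/2+1$. This gives domination for $0<b\le d-2$.

Let $\xi^*=\sup_{\theta\ge0}\xi(\theta)$. Let $\pS$ be the Bayesian predictive distribution based on the prior $(\sum_i\lambda_i)^{1-d/2}\prod_i\lambda_i^{-1/2}$ of \citet{komaki2004}.

\begin{proposition}\label{prop:old}
We have $0<\xi^*<1/4$, and the maximum risk of $\pJ$ is $dL/2+d\xi^*$. For $d\ge3$, the maximum risks of $\hat p_{\hat\alpha}$ and $\pS$ are at least $dL/2+(d-1)\xi^*$.
\end{proposition}

Thus no sharper analysis of these predictive distributions can give a factor tending to one. The following quantity describes the best that any dominating predictive distribution can do.

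\begin{definition}
The price of dominating $\pJ$ is
\[
\Delta_d=\inf\Big\{\sup_\lambda R(\lambda,q)\;:\;G(\lambda,q)\ge0\text{ for all }\lambda\Big\}-\frac{dL}{2}.
\]
\end{definition}

The results of \citet{li2023} give $0\le\Delta_d\le0.02dL$. Risk functions are lower semicontinuous by Fatou's lemma and $R(\cdot,\pJ)$ is continuous, so $\Delta_d$ is unchanged if the parameter space is taken to be $(0,\infty)^d$.

\section{Empirical Bayesian predictive distributions with logarithmic excess}

The construction has two ingredients. For the first, put $b_0=1/2$, $b_1=9/5$, and $b_n=n+2/3$ for $n\ge2$. Start each coordinate at $x_i$ at time $r$, and let it jump from $n$ to $n+1$ at rate $b_n/t$ at time $t$. The distribution of the increment up to time $T$ is
\begin{equation}\label{eq:pB}
\pB(y\mid x)=\prod_{i=1}^d\bigg\{\Big(\prod_{j=x_i}^{z_i-1}b_j\Big)\sum_{k=x_i}^{z_i}\frac{(r/T)^{b_k}}{\prod_{x_i\le j\le z_i,\,j\ne k}(b_j-b_k)}\bigg\}.
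\end{equation}
The idea of treating the counts $0$ and $1$ separately is due to \citet{braess2004}. They added $1/2$, $1$, and $3/4$ to the counts $0$, $1$, and $n\ge2$ to obtain an asymptotically minimax multinomial estimator. The next proposition is a Poisson version of their result and serves here only as a tool.

\begin{proposition}\label{prop:B}
For every $\lambda$, $R(\lambda,\pB)\le dL/2$.
\end{proposition}

By Theorem~\ref{thm:no} below, $\pB$ does not dominate $\pJ$.

The second ingredient estimates the hyperparameter from three coordinates at a time. For $I\subset\{1,\dots,d\}$ with $|I|=3$, let $X_I=\sum_{i\in I}x_i$. Let $\hat p_I$ predict the coordinates in $I$ by the three-dimensional version of \eqref{eq:palpha} with $\alpha=r/(2X_I+2)$, and the other coordinates by the Jeffreys rule. Put
\[
\bar p=\binom d3^{-1}\sum_{|I|=3}\hat p_I,\qquad
u(x)=\binom d3^{-1}\sum_{|I|=3}\frac{\tau}{8X_I+12}.
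\]
Averaging over shrinkage targets follows \citet{george1986} and the mixed subspace priors of \citet{likomaki2022}. It ensures that a few large counts cannot destroy the risk reduction.

Given $0<\omega\le1$ and a predictive distribution $q_1$, define
\begin{equation}\label{eq:qhat}
\hat q(y\mid x)=\frac{(1-\omega)q_1(y\mid x)+\omega\bar p(y\mid x)+\omega u(x)\pB(y\mid x)}{1+\omega u(x)}.
\end{equation}

\begin{theorem}\label{thm:eb}
Let $d\ge3$, and suppose that $G(\lambda,q_1)\ge0$ for all $\lambda$. Then, for every $\lambda$,
\[
G(\lambda,\hat q)>(1-\omega)G(\lambda,q_1)
\qquad\text{and}\qquad
R(\lambda,\hat q)<\frac{dL}{2}+3\log d+\log\frac{6}{\omega\tau}.
\]
In particular, $\hat q$ dominates $\pJ$.
\end{theorem}

For example, $q_1$ can be any of the empirical Bayesian predictive distributions of \citet{li2023}. Then $\hat q$ keeps more than the fraction $1-\omega$ of its risk reduction at every $\lambda$ and still satisfies the bound $0.52dL$. In addition, its excess risk is logarithmic in $d$.

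\section{The smallest maximum risk under domination}

The bound in Theorem~\ref{thm:eb} is weak when $s/r$ is very small, whereas the factor $1.04$ holds for all durations. A different construction gives an improvement with the same uniformity.

\begin{theorem}\label{thm:unif}
There is an absolute constant $C$ such that, for all $d\ge3$ and $r,s>0$, some predictive distribution $q$ dominates $\pJ$ and satisfies
\[
\sup_\lambda R(\lambda,q)\le\Big(1+\frac{C\log d}{d}\Big)\frac{dL}{2}.
\]
\end{theorem}

The factor cannot be made equal to one.

\begin{theorem}\label{thm:no}
For every $d\ge1$, $\Delta_d\ge\xi^*>0$. Hence no predictive distribution is both minimax and at least as good as $\pJ$ at every $\lambda$.
\end{theorem}

We now determine the growth of $\Delta_d$. Let
\[
M(n)=\frac{\Gamma(n+1/2)}{\Gamma(1/2)\,n!},\qquad n\in\N,
\]
which is the marginal of one coordinate of $z$ under the Jeffreys measure $\nu_{\mathrm J}(\mathrm d\theta)=(T/(\pi\theta))^{1/2}\du\theta$. For a Borel measure $\nu$ on $[0,\infty)$, put
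\[
m_\nu(n)=\int e^{-T\theta}\frac{(T\theta)^n}{n!}\,\nu(\mathrm d\theta),\qquad
K(\nu)=\sum_{n\ge0}\Big(m_\nu(n)\log\frac{m_\nu(n)}{M(n)}-m_\nu(n)+M(n)\Big).
\]
Every term of $K(\nu)$ is nonnegative. Define
\begin{equation}\label{eq:kappa}
\kappa=\kappa(r,s)=\sup\Big\{\frac{\int\xi\du\nu}{K(\nu)}\;:\;0<K(\nu)<\infty\Big\}.
\end{equation}

\begin{theorem}\label{thm:sharp}
For all $r,s>0$, we have $0<\kappa<L/2$ and
\[
\lim_{d\to\infty}\frac{\Delta_d}{\log d}=\kappa .
\]
\end{theorem}

The best factor that can replace $1.04$ is therefore
\[
1+\Big(\frac{2\kappa}{L}+o(1)\Big)\frac{\log d}{d},
\]
which is smaller than $1+d^{-1}\log d$ for all sufficiently large $d$.

\section{Discussion}

Formula \eqref{eq:kappa} has the following interpretation. Take a gamma prior under which about $\log d$ of the means are of order one. Under this prior, $\pJ$ is within $d^{-1+o(1)}$ of the Bayes risk. A dominating predictive distribution can therefore differ substantially from $\pJ$ only on events of probability $d^{-1+o(1)}$. Changing the profile of the small means from $\nu_{\mathrm J}$ to $\nu$ makes the data less probable at an exponential rate proportional to $K(\nu)$, and gives $\pJ$ an excess risk proportional to $\int\xi\du\nu$. This excess cannot be removed until the exponent reaches $\log d$.

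The improvement over the factor $1.04$ concerns large $d$. For $r=s$ and $\omega=1/2$, the bound of Theorem~\ref{thm:eb} is below $0.52dL$ for $d\ge2000$, and it gives the factor $1.0011$ at $d=10^5$. The predictive distributions in Theorems~\ref{thm:unif} and~\ref{thm:sharp} are defined through infinite series and are less practical than \eqref{eq:qhat}. We do not have a closed form for $\kappa$, and the value of $\Delta_d$ for a fixed $d\ge3$ remains open.

\section{Proofs}

We first fix notation and state the lemmas. Let $a(n)=1/(n+1)$, so that
\[
\frac{1}{1+\theta}\le\Pi_\theta a=\frac{1-e^{-\theta}}{\theta}\le\min\Big\{1,\frac1\theta\Big\}.
\]
Let $\cC$ be the space of functions $\psi:\N\to\mathbb R$ for which $\psi/a$ is bounded. Because $M(n)\asymp(n+1)^{-1/2}$, the convex functional
\[
F(\psi)=\sum_{n\ge0}M(n)\big(e^{\psi(n)}-1\big)
\]
is finite on $\cC$, and hence continuous along lines. Define $V,W\in\cC$ by
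\[
\begin{array}{c|cccc}
 &n=0&n=1&n=2&n\ge3\\ \hline
V(n)&0&-0.32&0.163&n/\{24(n-1/2)^2\}\\
W(n)&0&-0.3&1/6&1/(18n-6)
\end{array}
\]

\begin{lemma}\label{lem:f}
\emph{(a)} The function $\xi$ is continuous, $|\xi(\theta)|\le L\,\Pi_{r\theta}a$, $\xi(\theta)\le1/(4r\theta)$, and $0<\xi^*<1/4$.

\emph{(b)} $-f(\theta)\le\Pi_\theta V$ for all $\theta\ge0$. Moreover, $V\le W$, $e^{V/10}\le1+0.099W$, and $F(2V)<0$.
\end{lemma}

Let $e_i$ be the $i$th unit vector, and define on $\N^d$
\[
\cL h(n)=\sum_{i=1}^d\Big\{\Big(n_i+\frac12\Big)\big(h(n+e_i)-h(n)\big)+n_i\big(h(n-e_i)-h(n)\big)\Big\}.
\]
This operator appears in the domination criterion of \citet{likomaki2022}. For $h>0$, consider the pure birth process that starts from $x$ at time $r$ and jumps from $n$ to $n+e_i$ at rate $(n_i+1/2)h(n+e_i)/(t\,h(n))$. Let $p_h(y\mid x)$ be the probability that it is at $x+y$ at time $T$. The next lemma adapts that criterion, together with the integral representation of the risk in \citet{komaki2006}, to $p_h$.

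\begin{lemma}\label{lem:birth}
If $h>0$ and $\cL h/h$ is bounded above, then $p_h$ is a predictive distribution and
\[
G(\lambda,p_h)\ge\int_r^T\E\Big(-\frac{\cL h(n)}{h(n)}\;\Big|\;n\sim\Po(t\lambda)\Big)\frac{\du t}{t}.
\]
\end{lemma}

The operator $\cL$ generates $d$ independent linear birth and death chains with immigration. They are nonexplosive and reversible with respect to $M(x)=\prod_iM(x_i)$. Their semigroup on $\ell^2(M)$ is $P_t=e^{-tH}$, where $H\ge0$ is the Friedrichs extension of $-\cL$ from the finitely supported functions. For $d=1$, the backward equation gives the classical generating function
\begin{equation}\label{eq:pgf}
\sum_kP_t(n,k)(1-v)^k=\{1-(1-t)v\}^n(1+tv)^{-n-1/2},\qquad 0\le v\le1.
\end{equation}
We identify a function with its multiplication operator. For bounded $w\ge0$, put
\[
\sigma_t(w)=\|w^{1/2}P_tw^{1/2}\|=\sup_{\|g\|=1}\langle P_{t/2}g,\,wP_{t/2}g\rangle .
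\]
This quantity is monotone, positively homogeneous, and subadditive in $w$. It is nonincreasing in $t$, and $\sigma_0(w)=\sup w$. For $d\ge3$, let
\[
A(x)=\sum_{i=1}^da(x_i),\qquad w_0(x)=\binom d3^{-1}\sum_{|I|=3}\prod_{i\in I}a(x_i)\in(0,1].
\]

\begin{lemma}\label{lem:sigma}
\emph{(a)} If $\psi\in\cC$ and $F(\psi)<0$, there is $t_0$, independent of $d$, such that $\sigma_t(\exp\sum_i\psi(x_i))\le1$ for $t\ge t_0$. For $\psi=V/10$, this holds with $t_0=0.099$.

\emph{(b)} There is an absolute constant $C$ such that, for all $k,t>0$ and $d\ge3$,
\[
\sigma_t(\one\{A\ge k\})\le C(d/t)^{k/2},\qquad \sigma_t(w_0)\le Ct^{-3/2}.
\]
\end{lemma}

The next lemma is a standard step in potential theory, of Allegretto--Piepenbrink type.

\begin{lemma}\label{lem:pot}
Let $w>0$ be bounded, and let $\cG$ be one of the kernels $\int_0^\infty P_t\du t$ and $\sum_{j\ge0}P_{j\tau}$. Suppose that $\|w^{1/2}\cG w^{1/2}\|<1$. Then there is $h>0$ with $w^{1/2}h\in\ell^2(M)$ such that $-\cL h\ge wh$ in the first case and $h-P_\tau h\ge wh$ in the second. The inequality is strict at the origin.
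\end{lemma}

The lower bounds use a constrained risk inequality, in the spirit of \citet{brown1996}.

\begin{lemma}\label{lem:two}
Let $\pi_0$ be the product of $d$ priors $\Gamma(1/2,\alpha)$, where $\alpha>0$. Let $\pi_1$ be a probability measure on $[0,\infty)^d$ with finite mean, and let $\E_1$ denote expectation when $\lambda\sim\pi_1$. Let $\Lambda(z)$ be the logarithm of the ratio of the marginal probabilities of $z$ under $\pi_1$ and $\pi_0$. For $\epsilon>0$ and $c\in\mathbb R$,
\[
\Delta_d\ge\E_1S(\lambda)-\E_1(\Lambda-c)_+-\epsilon-(1+C_\epsilon e^c)\frac{d\alpha}{2r},
\qquad C_\epsilon=\frac1{1-(1+\epsilon)e^{-\epsilon}}.
\]
\end{lemma}

The last lemma gives the dual form of \eqref{eq:kappa}.

\begin{lemma}\label{lem:dual}
If $K(\nu)<\infty$, then $\int(1+\theta)^{-1}\nu(\mathrm d\theta)<\infty$. We have $0<\kappa<L/2$. For each $\gamma\in(0,1/\kappa)$, there is $\psi\in\cC$ such that $F(\psi)<0$ and $\Pi_{T\theta}\psi\ge\gamma\xi(\theta)$ for all $\theta\ge0$.
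\end{lemma}

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:old}.}
The first two assertions follow from Lemma~\ref{lem:f}(a) and \eqref{eq:RJ}. By the same lemma, $\xi$ attains its supremum at some $\theta^*>0$. Take $\lambda_1=\dots=\lambda_{d-1}=\theta^*$ and let $\lambda_d\to\infty$. Then $S(\lambda)\to(d-1)\xi^*$, so it suffices to show that both risk reductions tend to zero.

The integrand in \eqref{eq:Li} tends to $\tau b-(s/r)(1-\tau)b=0$ as $X\to\infty$. Hence $G(\lambda,\hat p_{\hat\alpha})\to0$. For $\pS$, put $Z=\sum_iz_i$ and $\mu=\sum_i\lambda_i$. The posterior of $\mu$ under the Jeffreys prior is a gamma distribution, which gives
\[
\frac{\pS(y\mid x)}{\pJ(y\mid x)}=\Big(\frac Tr\Big)^{d/2-1}\frac{\Gamma(Z+1)}{\Gamma(Z+d/2)}\,\frac{\Gamma(X+d/2)}{\Gamma(X+1)}.
\]
For $N\sim\Po(t\mu)$, we have $\E\log\{\Gamma(N+d/2)/\Gamma(N+1)\}=(d/2-1)\log(t\mu)+o(1)$ as $\mu\to\infty$. Hence $G(\lambda,\pS)\to0$. \qed

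\medskip\noindent\textbf{Proof of Proposition~\ref{prop:B}.}
We have $\pB=p_h$ for $h(x)=\prod_i\prod_{n<x_i}b_n/(n+1/2)$. Substituting the values of $b_n$ gives
\begin{equation}\label{eq:W}
n+\frac12-b_n+n\Big(1-\frac{n-1/2}{b_{n-1}}\Big)=W(n),
\end{equation}
where the last term on the left is absent for $n=0$. Thus $-\cL h(x)/h(x)=\sum_iW(x_i)$. Lemmas~\ref{lem:birth} and~\ref{lem:f}(b) yield $G(\lambda,\pB)\ge S(\lambda)$, which is the claim by \eqref{eq:RJ}. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:eb}.}
Apply \eqref{eq:Li} in dimension three with $b=1/2$. The integrand stays positive when $3/2$ is replaced by $5/4$. Therefore
\[
G(\lambda,\hat p_I)>-\frac14\E\log\Big(1-\frac{\tau}{2X_I+3}\Big)\ge\E\frac{\tau}{8X_I+12}.
\]
By concavity of the logarithm, $G(\lambda,\bar p)>\E u(x)$. Dropping $\pB$ from \eqref{eq:qhat} and using concavity again,
\[
G(\lambda,\hat q)\ge(1-\omega)G(\lambda,q_1)+\omega G(\lambda,\bar p)-\E\log(1+\omega u(x))>(1-\omega)G(\lambda,q_1).
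\]

For the risk bound, label the coordinates so that $\lambda_1\le\dots\le\lambda_d$.

\textbf{Case 1:} $r\lambda_j>\binom j3$ for all $3\le j\le d$. By domination and Lemma~\ref{lem:f}(a),
\[
R(\lambda,\hat q)-\frac{dL}2<S(\lambda)\le2\xi^*+\frac14\sum_{j\ge3}\binom j3^{-1}<\frac12+\frac38<3\log d .
\]

\textbf{Case 2:} $r\lambda_j\le\binom j3$ for some $3\le j\le d$. Keep in $u$ only the triples contained in $\{1,\dots,j\}$. For each of them, $\E(8X_I+12)\le24r\lambda_j+12\le36\binom j3$. The inequality between harmonic and arithmetic means gives
\[
\E\frac1{u(x)}\le\frac1\tau\binom d3\binom j3^{-2}\sum_{I\subset\{1,\dots,j\}}\E(8X_I+12)\le\frac{36}{\tau}\binom d3 .
\]
Since $\hat q\ge\pB/\{1+1/(\omega u)\}$, Proposition~\ref{prop:B} and Jensen's inequality give
\[
R(\lambda,\hat q)-\frac{dL}{2}\le\log\Big(1+\frac{6d(d-1)(d-2)}{\omega\tau}\Big)<\log\frac{6d^3}{\omega\tau}.
\]
This completes the proof. \qed

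\medskip\noindent\textbf{Proof of Theorem~\ref{thm:unif}.}
All constants in this proof are absolute. Let $0<\epsilon<1$, and put
\[
b=10\log(10/\epsilon),\qquad U(x)=\Big(\sum_iV(x_i)-b\Big)_+,\qquad w=U+\epsilon w_0 .
\]
We have $e^{U/10}\le1+(\epsilon/10)\exp\sum_iV(x_i)/10$. Lemma~\ref{lem:sigma}(a) therefore gives $\sigma_{0.099}(e^{U/10})\le e^{\epsilon/10}$. Equivalently,
\[
e^{-0.099H}\le e^{(\epsilon-U)/10}
\]
as bounded positive operators. By the L\"owner--Heinz inequality, this relation is preserved when both sides are raised to a power $v\in(0,1)$. Differentiating the quadratic forms at $v=0$ gives $U\le0.99H+\epsilon$. Hence $w\le0.99(H+3\epsilon)$, that is,
\[
\|w^{1/2}(H+3\epsilon)^{-1}w^{1/2}\|\le0.99 .
\]

Because $V\le a$ and $b>3$, we also have $U\le d\,\one\{A\ge3\}$. Lemma~\ref{lem:sigma}(b) then gives $\sigma_t(w)\le Cd^{5/2}t^{-3/2}$. Let $t_1=1/(1000\epsilon)$, so that $\int_0^{t_1}P_t\du t\le e^{0.003}(H+3\epsilon)^{-1}$. We obtain
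\[
\Big\|w^{1/2}\Big(\int_0^\infty P_t\du t\Big)w^{1/2}\Big\|\le0.99e^{0.003}+\int_{t_1}^\infty\sigma_t(w)\du t\le0.995+Cd^{5/2}\epsilon^{1/2}.
\]
This is less than one for $\epsilon=cd^{-5}$ with a small constant $c$, and then $b\le C\log d$.

Lemma~\ref{lem:pot} provides $h>0$ with $-\cL h/h\ge w$. Since $w>0$, Lemma~\ref{lem:birth} gives $G(\lambda,p_h)>0$. Since $w\ge\sum_iV(x_i)-b$, Lemmas~\ref{lem:birth} and~\ref{lem:f}(b) also give $G(\lambda,p_h)\ge S(\lambda)-bL$. Thus $p_h$ dominates $\pJ$ and its risk is at most $dL/2+bL$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:no}.}
Put $\zeta=T/(T+\alpha)$. Under $\Gamma(1/2,\alpha)$, the marginal distribution of $z_i$ is $(1-\zeta)^{1/2}\zeta^nM(n)$. In Lemma~\ref{lem:two}, let $\pi_1$ be obtained from $\pi_0$ by replacing its first factor with the point mass at a maximizer $\theta^*$ of $\xi$. For $\alpha\le T$,
\[
e^{\Lambda(z)}=\frac{e^{-T\theta^*}(T\theta^*)^{z_1}}{z_1!\,(1-\zeta)^{1/2}\zeta^{z_1}M(z_1)}\le C\alpha^{-1/2},
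\]
where $C$ does not depend on $z$ or $\alpha$. Choose $e^c=C\alpha^{-1/2}$, so that $(\Lambda-c)_+=0$. As $\alpha\to0$, we have $e^c\alpha\to0$. Also $\E_1S\to\xi^*$, because $\xi$ is bounded and vanishes at infinity. Hence $\Delta_d\ge\xi^*-\epsilon$ for every $\epsilon>0$. The last assertion follows from Proposition~\ref{prop:B}. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:sharp}.}
The bounds on $\kappa$ are part of Lemma~\ref{lem:dual}.

\smallskip\noindent\textit{Lower bound.}
Fix $\beta\in(0,1)$ and $\nu$ with $0<K(\nu)<\infty$. Since $\sum_nM(n)=\infty$, the measure $\nu$ charges $(0,\infty)$, so $\ell=\log(m_\nu/M)$ is finite. With $\zeta=T/(T+\alpha)$, put
\[
Z_0=\sum_n\zeta^nM(n)=(1-\zeta)^{-1/2},\qquad Z_1=\sum_n\zeta^nm_\nu(n).
\]
The sequence $m_\nu$ is bounded because $K(\nu)<\infty$, so $Z_1$ is finite. For large $d$, choose $\alpha$ such that $Z_0=dK(\nu)/(\beta\log d)$. Then $\alpha=O(d^{-2}\log^2d)$.

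Let $\theta_1,\dots,\theta_d$ be independent with distribution $Z_1^{-1}e^{-(1-\zeta)T\theta}\nu(\mathrm d\theta)$, and let $\pi_1$ be the law of $(\zeta\theta_1,\dots,\zeta\theta_d)$. Under $\pi_1$, the $z_i$ are independent with distribution $\zeta^nm_\nu(n)/Z_1$. In particular, $\pi_1$ has a finite mean, and $\Lambda=\sum_i\ell(z_i)+d\log(Z_0/Z_1)$. The definition of $K$ gives $\sum_n\zeta^nm_\nu(n)\ell(n)\le K(\nu)+Z_1-Z_0$. Therefore
\[
0\le\frac{Z_1}{d}\E_1\Lambda\le K(\nu)-\Big(Z_1\log\frac{Z_1}{Z_0}-Z_1+Z_0\Big)\le K(\nu).
\]
The term in parentheses is thus bounded while $Z_0\to\infty$, which forces $Z_1/Z_0\to1$. Consequently,
\[
\E_1\Lambda\le c:=\frac{dK(\nu)}{Z_1}=(\beta+o(1))\log d .
\]

We next show that $\Lambda$ concentrates. For $B\ge2$, there is $C_B$ such that $e^vv^2\le C_B(ve^v-e^v+1)$ for $v\le B$. For $v>B$, we have $ve^v\le2(ve^v-e^v+1)$. Split $\ell$ at the level $B$, and bound the lower part by its variance and the upper part by its mean. This gives
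\[
\E_1(\Lambda-c)_+\le\E_1|\Lambda-\E_1\Lambda|\le(C_Bc)^{1/2}+\frac{2c}{K(\nu)}\sum_{n:\,\ell(n)>B}m_\nu(n)\ell(n).
\]
The last sum does not depend on $d$ and tends to zero as $B\to\infty$. Hence $\E_1(\Lambda-c)_+=o(\log d)$.

By Lemmas~\ref{lem:f}(a) and~\ref{lem:dual} and dominated convergence,
\[
\E_1S=\frac d{Z_1}\int\xi(\zeta\theta)e^{-(1-\zeta)T\theta}\nu(\mathrm d\theta)=\Big(\beta\,\frac{\int\xi\du\nu}{K(\nu)}+o(1)\Big)\log d .
\]
Finally, $e^cd\alpha\le d^{\beta-1+o(1)}\to0$. Apply Lemma~\ref{lem:two} with $\epsilon=1$, and take the supremum over $\beta$ and $\nu$. This proves $\liminf_d\Delta_d/\log d\ge\kappa$.

\smallskip\noindent\textit{Upper bound.}
Fix $\gamma\in(0,1/\kappa)$ and take $\psi$ from Lemma~\ref{lem:dual}. Constants may now depend on $r$, $s$, and $\psi$, but not on $d$ or $\lambda$. Put $k=(\log d)^{1/2}$, and assume that $k\ge4$.

\textbf{Step 1: a tilted predictive distribution.}
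With the one-dimensional $\pJ$, define $e^{\varphi(n)}=\sum_j\pJ(j\mid n)e^{\psi(n+j)}$. Put
\[
\Phi(x)=\sum_i\varphi(x_i),\qquad
\tilde p(y\mid x)=\pJ(y\mid x)\exp\Big(\sum_i\psi(z_i)-\Phi(x)\Big).
\]
Writing $\bar\Phi=\E\Phi(x)$, we have
\begin{equation}\label{eq:tilt}
G(\lambda,\tilde p)\ge\gamma S(\lambda)-\bar\Phi .
\end{equation}
Since $a$ is decreasing, $\varphi\in\cC$. From \eqref{eq:palpha},
\begin{equation}\label{eq:rev}
M(n)\pJ(j\mid n)=(1-\tau)^{1/2}M(n+j)\binom{n+j}{n}(1-\tau)^n\tau^j .
\end{equation}
It follows that $F(\varphi)=(1-\tau)^{1/2}F(\psi)<0$. Fix $\eta>0$ with $F(\varphi+\eta a)<0$, and let $\Phi_\eta=\Phi+\eta A$.

\textbf{Step 2: the mixture weight.}
Let
\[
w_1=\one\{A\ge k\}\min\Big\{1,\frac{1+e^{\Phi_\eta}}{d}\Big\},\qquad t_1=de^{2k}.
\]
Note that $(d/t_1)^{k/2}=1/d$ and $k/2\ge2$. By Lemma~\ref{lem:sigma},
\[
\sigma_t(w_1)\le1\quad(t\ge0),\qquad
\sigma_t(w_1)\le\frac2d\quad(t\ge t_0),\qquad
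\sigma_t(w_1)\le\frac Cd\Big(\frac{t_1}{t}\Big)^2\quad(t\ge t_1).
\]
Thus $\sum_{j\ge0}\sigma_{j\tau}(w_1)\le C(1+t_1/d)\le Ce^{2k}$. The same lemma gives $\sum_{j\ge0}\sigma_{j\tau}(w_0)\le C$. For a small constant $c_0>0$, the weight
\[
w=c_0e^{-2k}(w_0+w_1)
\]
therefore satisfies $\sum_{j\ge0}\sigma_{j\tau}(w)\le1/2$. In particular, $0<w\le1/2$. Lemma~\ref{lem:pot} gives $h>0$ with $P_\tau h\le(1-w)h$, strictly at the origin.

\textbf{Step 3: domination.}
We use Jensen's inequality for a Markov operator, as \citet{likomaki2026} did for gamma models; see also \citet{eaton1992}. Let $\bar h(z)=\E(h(x)\mid z)$. Given $z$, the $x_i$ are independent binomial variables with parameters $z_i$ and $1-\tau$, so $\bar h$ does not depend on $\lambda$. We claim that
\[
\sum_y\pJ(y\mid x)\bar h(x+y)=P_\tau h(x).
\]
Both sides are given by product Markov kernels applied to $h$. It is enough to compare these kernels for $d=1$ on the functions $(1-v)^n$. For such a function, the conditional expectation is $\{1-(1-\tau)v\}^z$, and the negative binomial generating function turns the left side into \eqref{eq:pgf} with $t=\tau$. This proves the claim. Hence
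\[
q_0(y\mid x)=\pJ(y\mid x)\frac{\bar h(x+y)}{P_\tau h(x)},\qquad
q=(1-w(x))q_0+\frac{w(x)}2(\pB+\tilde p)
\]
are predictive distributions.

The function $h$ grows at most polynomially, because $w^{1/2}h\in\ell^2(M)$ and $1/(wM)$ grows at most polynomially. Moreover, $h(x)\ge P_\tau h(x)\ge P_\tau(x,0)h(0)$, and this lower bound decays exponentially by \eqref{eq:pgf}. All the logarithms below are therefore integrable. Jensen's inequality gives $\E\log\bar h(z)\ge\E\log h(x)$, and so
\begin{equation}\label{eq:dom}
G(\lambda,q)\ge\E\log(1-w(x))+G(\lambda,q_0)\ge\E\log\frac{(1-w(x))h(x)}{P_\tau h(x)}>0 .
\end{equation}

\textbf{Step 4: the cost of the weight.}
Let $\bar A=\E A(x)$. If $\bar A\le2k$, then $S(\lambda)\le2kL$ by Lemma~\ref{lem:f}(a), and \eqref{eq:dom} gives $R(\lambda,q)\le dL/2+2kL$. Assume from now on that $\bar A>2k$. By the definition of $w$,
\begin{equation}\label{eq:logw}
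\log\frac2w\le C+2k+\min\{\log d,(\log d-\Phi_\eta)_+\}+\one\{A<k\}\log\frac1{w_0}.
\end{equation}
Independence and $\varphi\in\cC$ give $\mathrm{Var}(A)\le\bar A$ and $\mathrm{Var}(\Phi_\eta)\le C\bar A$. Using $(v-b)_+\le v^2/(4b)$ for $b>0$,
\[
\E(\bar\Phi-\Phi_\eta)_+=\E(\E\Phi_\eta-\Phi_\eta-\eta\bar A)_+\le\frac{\mathrm{Var}(\Phi_\eta)}{4\eta\bar A}\le C .
\]
Thus $\E(\log d-\Phi_\eta)_+\le(\log d-\bar\Phi)_++C$.

Since $\bar A>3$, there is a triple $I$ with $\E a(x_i)\ge1/d$, and hence $r\lambda_i\le d$, for $i\in I$. Then
\[
0\le\log\frac1{w_0(x)}\le3\log d+\sum_{i\in I}\log(1+x_i)\le6\log d+\sum_{i\in I}\frac{1+x_i}{d},
\]
so $\E\log^2w_0\le C\log^2d$. Chebyshev's inequality gives $P(A<k)\le4/\bar A\le2/k$. By the Cauchy--Schwarz inequality, the last term of \eqref{eq:logw} has expectation at most $Ck^{-1/2}\log d$. We conclude that
\begin{equation}\label{eq:cost}
\E\log\frac2{w(x)}\le\min\{\log d,(\log d-\bar\Phi)_+\}+\epsilon_d,\qquad\epsilon_d=C(\log d)^{3/4}.
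\end{equation}

\textbf{Step 5: the maximum risk.}
Abbreviate $S=S(\lambda)$ and $G=G(\lambda,q)$, so that $R(\lambda,q)-dL/2=S-G$. We have $q\ge w\pB/2$ and $q\ge w\tilde p/2$. Proposition~\ref{prop:B}, \eqref{eq:tilt}, and \eqref{eq:cost} give
\[
G\ge\max\{S,\gamma S-\bar\Phi\}-\min\{\log d,(\log d-\bar\Phi)_+\}-\epsilon_d .
\]
If $\gamma\le1$, then $S-G\le\log d+\epsilon_d\le\gamma^{-1}\log d+\epsilon_d$. If $\bar\Phi\ge\log d$, then $S-G\le\epsilon_d$. In the remaining case, $\gamma>1$ and $\bar\Phi<\log d$. Since $G>0$, we then have $\gamma G\ge G\ge\gamma S-\log d-\epsilon_d$, and again $S-G\le\gamma^{-1}\log d+\epsilon_d$.

Together with the case $\bar A\le2k$, this shows that $\Delta_d\le\gamma^{-1}\log d+o(\log d)$. Letting $\gamma\uparrow1/\kappa$ completes the proof. \qed

\begin{appendices}

\section{Proof of Lemma~\ref{lem:f}}

Let $\gamma_{\mathrm E}$ be Euler's constant. Put $\delta_0=0$ and, for $n\ge1$,
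\[
\delta_n=\sum_{k=1}^{n-1}\frac1k-\gamma_{\mathrm E}-\log\Big(n-\frac12\Big)=\sum_{k\ge n}\Big(\log\frac{k+1/2}{k-1/2}-\frac1k\Big).
\]
The power series of the logarithm gives
\[
\frac1{12k^3}<\log\frac{k+1/2}{k-1/2}-\frac1k<\frac1{12k(k^2-1/4)}<\frac1{24}\Big(\frac1{(k-1/2)^2}-\frac1{(k+1/2)^2}\Big).
\]
Summing, we obtain the classical bounds $1/(24n^2)<\delta_n<1/\{24(n-1/2)^2\}$. Also, $\delta_1=\log2-\gamma_{\mathrm E}<0.116$. It follows that $n\delta_n\le a(n)/4$ for all $n$.

Let $J(\theta)=\int_\theta^\infty v^{-1}e^{-v}\du v$. The derivative of $\Pi_\theta(\sum_{k=1}^n1/k)$ in $\theta$ is $\Pi_\theta a$. Hence this expectation equals $\int_0^\theta(1-e^{-v})v^{-1}\du v=\log\theta+\gamma_{\mathrm E}+J(\theta)$. Using $\theta\,\Pi_\theta(\delta_{n+1})=\Pi_\theta(n\delta_n)$, we obtain
\begin{equation}\label{eq:frep}
-f(\theta)=\Pi_\theta(n\delta_n)-\theta J(\theta).
\end{equation}
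From $e^\theta J(\theta)=\int_0^\infty e^{-v}(\theta+v)^{-1}\du v$ and Jensen's inequality,
\[
\frac1{1+\theta}\le e^\theta J(\theta)\le\frac1\theta .
\]

\noindent\textit{Proof of part (a).}
Continuity follows from \eqref{eq:frep}. Both $\Pi_\theta(n\delta_n)$ and $\theta J(\theta)$ lie in $[0,\Pi_\theta a]$, and $\Pi_\theta a$ is decreasing in $\theta$. This gives the bound on $|\xi|$. Integrating $-f(\theta)\le1/(4\theta)$ gives $\xi(\theta)\le1/(4r\theta)$. Moreover,
\[
\xi^*\le\int_0^\infty\Pi_\theta(n\delta_n)\frac{\du\theta}{\theta}=\sum_{n\ge1}\delta_n<\frac{\pi^2}{48}<\frac14 .
\]
Finally, $-f(\theta)\ge(\Pi_\theta a-e^{-\theta})/24-e^{-\theta}>0$ for all large $\theta$, so $\xi^*>0$.

\smallskip\noindent\textit{Proof of part (b).}
Since $1/(1+\theta)\ge(7-\theta)/16$, we have $\theta J(\theta)\ge\frac7{16}P(n=1)-\frac18P(n=2)$ for $n\sim\Po(\theta)$. Furthermore,
\[
\delta_1-\frac7{16}<-0.32,\qquad2\delta_2+\frac18<\frac1{27}+\frac18<0.163,\qquad n\delta_n<V(n)\quad(n\ge3).
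\]
Thus \eqref{eq:frep} gives $-f(\theta)\le\Pi_\theta V$.

For $n\ge3$, the ratio $V(n)/W(n)=\frac34\cdot\frac n{n-1/2}\cdot\frac{n-1/3}{n-1/2}$ is decreasing and equals $0.96$ at $n=3$. Hence $0<V(n)\le0.98W(n)$ for all $n\ge2$, and $V\le W$ everywhere. For $0\le v\le0.0163$, we have $e^v-1\le1.01v$. This gives $e^{V(n)/10}-1\le0.099W(n)$ for $n\ge2$. The case $n=0$ is trivial, and the case $n=1$ is $e^{-0.032}-1<-0.0297$.

Finally, $\sum_{k\ge0}M(k)/(2k+1)=\arcsin1=\pi/2$, so
\[
\sum_{n\ge3}M(n)V(n)=\frac1{12}\sum_{k\ge2}\frac{M(k)}{2k+1}=\frac1{12}\Big(\frac\pi2-\frac76\Big)<0.034 .
\]
For $n\ge3$, we have $V(n)\le0.02$ and hence $e^{2V(n)}-1\le2.05V(n)$. Therefore
\[
F(2V)\le\tfrac12(e^{-0.64}-1)+\tfrac38(e^{0.326}-1)+2.05\times0.034<-0.236+0.145+0.070<0 .
\]
This completes the proof. \qed

\section{Proof of Lemma~\ref{lem:birth}}

Put $\hat\theta_i(n)=(n_i+1/2)h(n+e_i)/h(n)$ and $|n|=\sum_in_i$. The hypothesis says that, for some constant $C$,
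\[
\sum_i\hat\theta_i(n)+\sum_in_i\frac{h(n-e_i)}{h(n)}\le2|n|+C .
\]
The total birth rate therefore grows at most linearly, and the process does not explode. The same inequality shows that $|\log\hat\theta_i(n)|=O(\log(2+|n|))$, so the expectations below are finite.

Compare this process with the Poisson process of rate $\lambda$ on $[r,T]$, both started from $x\sim\Po(r\lambda)$. The latter has distribution $\Po(t\lambda)$ at time $t$. Passing from paths to endpoints cannot increase the K--L divergence. The likelihood ratio formula for counting processes \citep[Chapter VI]{bremaud1981} therefore gives
\[
R(\lambda,p_h)\le\int_r^T\sum_i\E\Big(t\lambda_i\log\frac{t\lambda_i}{\hat\theta_i(n)}-t\lambda_i+\hat\theta_i(n)\;\Big|\;n\sim\Po(t\lambda)\Big)\frac{\du t}t .
\]
For $h=1$, the right side equals $R(\lambda,\pJ)$ by \eqref{eq:RJ}. Subtracting and using $t\lambda_i\E g(n)=\E(n_ig(n-e_i))$,
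\[
G(\lambda,p_h)\ge\int_r^T\sum_i\E\Big(n_i\log\frac{h(n)}{h(n-e_i)}-\Big(n_i+\frac12\Big)\Big(\frac{h(n+e_i)}{h(n)}-1\Big)\Big)\frac{\du t}t .
\]
The claim follows from $\log v\ge1-1/v$. \qed

\section{Proof of Lemma~\ref{lem:sigma}}

We first work with $d=1$. The quadratic form of $H$ is
\[
\cD(g)=\sum_nc_n(\nabla g(n))^2,\qquad\nabla g(n)=g(n+1)-g(n),\qquad c_n=\Big(n+\frac12\Big)M(n)\asymp(n+1)^{1/2}.
\]
Form inequalities need only be checked for finitely supported $g$. Suppose that $v\ge0$ is bounded and that, for some $c\ge1$,
\begin{equation}\label{eq:form}
\langle g,vg\rangle\le c\|g\|^2+t\,\cD(g)\quad\text{for all }g .
\end{equation}
Since $(c+t\rho)e^{-t\rho}\le c$ for $\rho\ge0$, the spectral theorem gives $\sigma_t(v)\le c$. The norm of a tensor product is the product of the norms. Hence \eqref{eq:form} implies $\sigma_t(\prod_iv(x_i))\le c^d$ in dimension $d$.

\smallskip\noindent\textit{Proof of part (a).}
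Let $g_0=g-g(0)$. By the Cauchy--Schwarz inequality,
\[
g_0(n)^2\le4n^{1/4}\sum_{j<n}(j+1)^{3/4}(\nabla g(j))^2 .
\]
Since $\sum_{n>j}n^{1/4}a(n)M(n)\le C(j+1)^{-1/4}$, we obtain the Hardy inequality $\sum_nM(n)a(n)g_0(n)^2\le C\cD(g)$. Put $U=e^\psi-1\in\cC$, so that $\sum MU=F(\psi)<0$. Maximizing over $g(0)$ in the first line below gives
\begin{align*}
\langle g,Ug\rangle&=F(\psi)g(0)^2+2g(0)\sum MUg_0+\sum MUg_0^2\\
&\le\frac{(\sum MUg_0)^2}{|F(\psi)|}+\sum MUg_0^2
\le\Big(\frac{\sum M|U|}{|F(\psi)|}+1\Big)\sum M|U|g_0^2\le t_0\cD(g)
\end{align*}
for some $t_0$. This is \eqref{eq:form} for $v=e^\psi$, $c=1$, and $t\ge t_0$.

For the second assertion, put $\rho_n=b_n/(n+1/2)$. By \eqref{eq:W} and $c_n=(n+1)M(n+1)$,
\[
\langle g,Wg\rangle=\sum_nc_n\big\{(1-\rho_n)g(n)^2+(1-\rho_n^{-1})g(n+1)^2\big\}\le\cD(g).
\]
Lemma~\ref{lem:f}(b) now gives \eqref{eq:form} for $v=e^{V/10}$, $c=1$, and $t\ge0.099$.

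\smallskip\noindent\textit{Proof of part (b).}
Since $1/c_j\asymp M(j)\asymp M(j+1)$, the Cauchy--Schwarz inequality gives, for every $n$,
\[
g(n)^2\le\sum_j|\nabla g(j)|\big(|g(j)|+|g(j+1)|\big)\le C\|g\|\,\cD(g)^{1/2}.
\]
As $\sum Ma<\infty$, there is an absolute constant $C_0$ such that
\begin{equation}\label{eq:nash}
\langle g,ag\rangle\le C_0\|g\|\,\cD(g)^{1/2}.
\end{equation}
For $B>0$, it follows that \eqref{eq:form} holds with $v=1+Ba$ and $c=1+C_0^2B^2/(4t)$. Since $0<a\le1$, we have $\prod_i(1+Ba(x_i))\ge(1+B)^{A(x)}$. Taking $B=(t/d)^{1/2}$ yields
\[
\sigma_t(\one\{A\ge k\})\le(1+B)^{-k}\Big(1+\frac{C_0^2}{4d}\Big)^d\le e^{C_0^2/4}(d/t)^{k/2}.
\]
Finally, $\cD(P_{t/2}g)\le\|g\|^2/t$, so \eqref{eq:nash} gives $\sigma_t(a)\le C_0t^{-1/2}$ for $d=1$. Taking the tensor product over a triple and averaging over triples gives $\sigma_t(w_0)\le C_0^3t^{-3/2}$. \qed

\section{Proof of Lemma~\ref{lem:pot}}

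Let $B=w^{1/2}\cG w^{1/2}$, and let $\one_0$ be the indicator of the origin. The series $\phi=\sum_{j\ge0}B^j\one_0$ converges in $\ell^2(M)$, and $\phi\ge\one_0$. Put $h=\cG(w^{1/2}\phi)$. Then $w^{1/2}h=B\phi=\phi-\one_0\in\ell^2(M)$, so $h$ is finite. It is positive because $P_t(x,0)>0$ for $t>0$. Conditioning on the first jump of the chain in the first case, or on its first step in the second, shows that $-\cL h$, respectively $h-P_\tau h$, equals
\[
w^{1/2}\phi=wh+w^{1/2}\one_0 .
\]
This proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:two}}

Let $q$ satisfy $G(\lambda,q)\ge0$ for all $\lambda$, and let $\E_0$ denote expectation when $\lambda\sim\pi_0$. Here $\alpha$ is constant, and $\hat p_\alpha$ is the conditional distribution of $y$ given $x$ under $\pi_0$. Since $t\log(1+\alpha/t)$ is increasing in $t$, \eqref{eq:palpha} gives, for every $\lambda$,
\begin{equation}\label{eq:gap}
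G(\lambda,\hat p_\alpha)=\Big\{r\log\Big(1+\frac\alpha r\Big)-T\log\Big(1+\frac\alpha T\Big)\Big\}\sum_i\lambda_i+\frac d2\log\frac{1+\alpha/r}{1+\alpha/T}\le\frac{d\alpha}{2r}.
\end{equation}
Let $Y=\log(q/\hat p_\alpha)$. It is integrable under both priors, because $q$ and $\pJ$ have bounded risks and $\log(\hat p_\alpha/\pJ)$ is affine in $(x,y)$. We have $\E_0e^Y=1$ and, by \eqref{eq:gap}, $\E_0Y\ge-d\alpha/(2r)$. Therefore
\[
\E_0\big(e^Y\one\{Y>\epsilon\}\big)\le C_\epsilon\E_0(e^Y-1-Y)\le C_\epsilon\frac{d\alpha}{2r}.
\]
Writing $Y=(\Lambda-c)+(Y+c-\Lambda)$ on the event $\{Y>\epsilon\}$, we see that
\[
Y\le\epsilon+(\Lambda-c)_++e^{Y+c-\Lambda}\one\{Y>\epsilon\}.
\]
By sufficiency of $z$, $e^\Lambda$ is also the likelihood ratio of the two marginal distributions of $(x,y)$. Hence
\[
\E_1G(\lambda,q)\le\frac{d\alpha}{2r}+\E_1Y\le\epsilon+\E_1(\Lambda-c)_++(1+C_\epsilon e^c)\frac{d\alpha}{2r}.
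\]
The lemma follows from $\sup_\lambda R(\lambda,q)-dL/2\ge\E_1S(\lambda)-\E_1G(\lambda,q)$. \qed

\section{Proof of Lemma~\ref{lem:dual}}

Write $\Pi\psi(\theta)=\Pi_{T\theta}\psi$. Maximizing each term separately shows that
\begin{equation}\label{eq:young}
K(\nu)=\sup_\psi\Big\{\int\Pi\psi\du\nu-F(\psi)\Big\},
\end{equation}
where $\psi$ ranges over the finitely supported functions. Truncations of $a$ give $\int\Pi a\du\nu\le K(\nu)+F(a)$, which proves the first assertion. By dominated convergence, if $K(\nu)<\infty$, the supremum may be taken over all of $\cC$.

\smallskip\noindent\textit{Bounds on $\kappa$.}
By Lemma~\ref{lem:f}(b) and continuity, $F(\rho V)<0$ for some $\rho>2$. Let $\gamma_0=\rho/L$, and let $B_{n,v}$ be binomial with parameters $n$ and $v$. Define
\[
\psi_0(n)=\gamma_0\int_{r/T}^1\E V(B_{n,v})\frac{\du v}v .
\]
Since $\E a(B_{n,v})\le a(n)/v$, we have $\psi_0\in\cC$. Poisson thinning and Lemma~\ref{lem:f}(b) give $\Pi\psi_0\ge\gamma_0\xi$. Summing \eqref{eq:rev} over $j$, with $1-\tau$ replaced by $v$, shows that $\sum_nM(n)P(B_{n,v}=k)=v^{-1/2}M(k)$. By Jensen's inequality for the probability measure $\mathrm dv/(Lv)$ on $[r/T,1]$ and the binomial distribution,
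\[
F(\psi_0)\le\frac{F(\rho V)}L\int_{r/T}^1v^{-3/2}\du v<0 .
\]
Thus \eqref{eq:young} gives
\begin{equation}\label{eq:g0}
\gamma_0\int\xi\du\nu\le K(\nu)\quad\text{whenever }K(\nu)<\infty .
\end{equation}
Hence $\kappa\le1/\gamma_0<L/2$. Adding a sufficiently large point mass at a maximizer of $\xi$ to $\nu_{\mathrm J}$ gives a measure with $0<K(\nu)<\infty$ and $\int\xi\du\nu>0$. Hence $\kappa>0$.

\smallskip\noindent\textit{Duality.}
For $\gamma\in(0,1/\kappa)$, let
\[
v_\gamma=\inf\{F(\psi):\psi\in\cC,\ \Pi\psi\ge\gamma\xi\}.
\]
We show that $v_\gamma\le0$. Suppose instead that $v_\gamma>0$. Let $\mathcal X$ be the Banach space of continuous functions on $[0,\infty)$ with $\|g\|_{\mathcal X}=\sup_\theta(1+\theta)|g(\theta)|<\infty$. It contains $\xi$ and $\Pi\cC$. For large $B$, the function $B\Pi a-\gamma\xi$ is an interior point of the cone of nonnegative functions. Thus Slater's condition holds and $v_\gamma$ is finite. The Lagrange multiplier theorem for convex programs \citep[Section 8.3]{luenberger1969} gives a positive continuous linear functional $\ell$ on $\mathcal X$ such that
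\begin{equation}\label{eq:lag}
F(\psi)+\gamma\ell(\xi)-\ell(\Pi\psi)\ge v_\gamma\quad\text{for all }\psi\in\cC .
\end{equation}
On compactly supported functions, $\ell$ is represented by a Radon measure $\nu$.

We check that this representation holds on all of $\mathcal X$. Let $a_N(n)=a(n)\one\{n>N\}$. For fixed $B>0$, $F(Ba_N)\to0$ as $N\to\infty$. Taking $\psi=Ba_N$ in \eqref{eq:lag} gives $\limsup_N\ell(\Pi a_N)\le\gamma\ell(\xi)/B$. Since $B$ is arbitrary, $\ell(\Pi a_N)\to0$. Let $0\le\chi_j\le1$ be increasing in $j$, continuous, compactly supported, and equal to one on $[0,j]$. For fixed $N$, $(1+\theta)\Pi a_N(\theta)\to1/T$ as $\theta\to\infty$. Hence, for $g\in\mathcal X$ and all large $j$,
\[
|g(1-\chi_j)|\le2T\|g\|_{\mathcal X}\,\Pi a_N .
\]
It follows that $\ell(g\chi_j)\to\ell(g)$. Monotone convergence gives $\ell(g)=\int g\du\nu$ for $g\ge0$, and then for all $g\in\mathcal X$.

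Now \eqref{eq:young} and \eqref{eq:lag} give $K(\nu)+v_\gamma\le\gamma\int\xi\du\nu<\infty$. If $K(\nu)>0$, this contradicts $\gamma\kappa<1$. If $K(\nu)=0$, it contradicts \eqref{eq:g0}. Therefore $v_\gamma\le0$.

\smallskip\noindent\textit{Strict negativity.}
Given $\gamma\in(0,1/\kappa)$, choose $\gamma_1\in(\gamma,1/\kappa)$ and $\epsilon\in(0,1)$ with $\gamma_2:=(1-\epsilon)\gamma_1+\epsilon\gamma_0\ge\gamma$. Since $v_{\gamma_1}\le0$, there is $\psi_1\in\cC$ with $\Pi\psi_1\ge\gamma_1\xi$ and $F(\psi_1)<\epsilon|F(\psi_0)|$. Put
\[
\psi=\frac{\gamma}{\gamma_2}\{(1-\epsilon)\psi_1+\epsilon\psi_0\}.
\]
Then $\Pi\psi\ge\gamma\xi$. Convexity and $F(0)=0$ give $F(\psi)<0$. \qed

\end{appendices}

\end{document}
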